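\documentclass[11pt,fleqn,reqno]{article}

\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}[section]
\numberwithin{equation}{section}

\newcommand{\lw}{\underline{w}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Moral Hazard and Sorting on Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask who contracts with whom when risk-neutral principals and risk-averse agents differ in their beliefs about output. Every pair implements high effort, agents share a utility function satisfying standard boundary conditions, and beliefs on each side are ranked by likelihood ratios. With observable effort, stable matchings pair optimists with pessimists. With hidden effort, suppose agents' beliefs satisfy the spanning condition, which is automatic with two output levels. Then, ties aside, the matchings that are stable in some market are exactly those generated by a priority queue, and each can arise with all incentive constraints slack. Suppose also that agents share their effort cost and their belief about low effort, that the two sides hold the same list of beliefs about high effort, and that everyone is matched. Then every agent who is more optimistic than his employer has a first-best contract, and if beliefs are not too dispersed every pair has common beliefs. Without spanning, any matching can be stable.
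\end{abstract}

\newpage

\section{Introduction}

A contract between parties who disagree about output is both an incentive scheme and a bet. \citet{dkr2021} study the two roles in the model of \citet{gh1983}. One of their findings is that an agent who is sufficiently more optimistic than his principal accepts a bet steep enough to make him work, so that the first-best contract is incentive compatible. With less disagreement the incentive constraint binds. Which case applies is determined outside their model, because the pair is given.

We let the pairs form in a market. Beliefs remain fixed and commonly known, but the disagreement inside each relationship is now an equilibrium outcome. Does a market bring together people who agree, or people who want to bet against each other? Which of the two contracting regimes does it select? If all observed contracts are first-best, can one conclude that moral hazard plays no role?

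We study stable one-to-one matchings in which each pair implements high effort. The number of output levels is arbitrary. Agents share a concave utility function, restricted only by smoothness and boundary conditions, and the beliefs on each side of the market are ranked by the Monotone Likelihood Ratio Property (MLRP). When effort is observable only the betting motive is present, and the more optimistic of two agents always works for the more pessimistic principal (Proposition~\ref{prop:fb}).

Hidden effort adds a second force. An agent who doubts that his effort matters needs a steep contract, and steep contracts are relatively cheap for pessimistic principals. This can bring like-minded parties together, and the resulting matching need not be monotone in either direction. We can still say exactly which matchings occur, provided the agents' beliefs satisfy the spanning condition, which is no restriction with two output levels. Each agent then has a threshold, the least power of incentives at which he works, and we assume that no two thresholds tie. Imagine that agents enter a waiting room in order of their thresholds, and that principals visit in order of decreasing optimism, each hiring the least optimistic agent present. Every stable matching results from some interleaving of entries and visits (Proposition~\ref{prop:nec}). Conversely, for every admissible utility function and number of outputs, every matching so obtained is the only stable matching of some market (Proposition~\ref{prop:suf}). In the markets we construct all incentive constraints are slack. Thus moral hazard can reverse the entire matching while every signed contract is first-best.

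The conclusions are sharper when agents also share their cost of effort and their belief about low effort. The possible matchings are then those that avoid one configuration of three pairs, and pairs with a binding incentive constraint are positively sorted (Proposition~\ref{prop:stack}). If in addition the two sides hold the same list of beliefs about high effort and everyone is matched, the incentive constraint is slack if and only if the agent is more optimistic than his principal (Proposition~\ref{prop:same}). An agent who is more optimistic than his principal, but not by enough to relax the constraint, is never observed. When beliefs are close together it follows that every pair agrees, so the common prior of the canonical model is an equilibrium outcome. Finally, MLRP cannot replace spanning: with three or more outputs and logarithmic utility, any matching can be the only stable one even though all beliefs in the market are MLRP-ranked (Proposition~\ref{prop:any}).

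The closest papers on contracting are \citet{dkr2021,dkr2025}, \citet{delarosa2011} and \citet{santos2008}, which take the contracting parties as given. Matching under moral hazard is surveyed by \citet{mp2021}. In particular, \citet{serfes2005} studies sorting on risk and risk aversion, and \citet{gk2014} show that moral hazard can reverse the first-best sorting on skills. \citet{ln2007} give conditions for monotone matching when, as here, utility is not perfectly transferable, and our benchmark is an analogue for beliefs of the negative sorting on risk aversion in \citet{cr2016}. Sorting on beliefs appears in \citet{vds2005}, where employees seek a manager whose decisions they agree with, and in \citet{bonomi2025}, where a manager pairs coworkers who disagree. Our contribution is to derive sorting on beliefs from the optimal incentive contract, and to characterize all the patterns it can take, monotone or not.

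Our analysis also relates to work on non-monotone assignment. \citet{nw2022} maximize a submodular reward when mass may move in one direction only, and show that the solution pairs points as one pairs parentheses. This is the structure behind Proposition~\ref{prop:stack}(i). \citet{btwz2023} obtain non-intersecting pairs from concave costs of mismatch. In both papers the positions being matched are exogenous and total surplus is maximized. Here the positions are the powers of equilibrium contracts, and a stable matching need not maximize any surplus. We order those powers by treating the market as a hedonic one, in the spirit of \citet{rosen1974}. The combinatorics we use is known: priority queues were enumerated by \citet{at1993} and stacks by \citet{knuth1968}.

\section{Model}

There are $S\ge2$ states, with outputs $y_1<\dots<y_S$, and all beliefs have full support. We write $p\succ q$, and call $p$ more optimistic than $q$, if $p_s/q_s$ is strictly increasing in $s$. We write $p\succsim q$ if the ratio is weakly increasing.

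There are $n$ risk-neutral principals and $n$ agents. Each contracts with at most one partner, and a contract is a vector of wages $w=(w_s)$. An agent chooses high effort $H$ or low effort $L$. Following \citet{dkr2021}, we fix the action to be implemented: every pair implements $H$. Principal $j$ believes that $H$ yields the distribution $p^j$. Agent $i$ believes that action $a$ yields $q^i(a)$. His payoff is the expectation of $u(w_s)$, less a cost $c_i>0$ if he chooses $H$. The next two assumptions hold throughout.

\begin{assumption}\label{as:u}
The function $u$ is defined on $(\lw,\infty)$, where $\lw\ge-\infty$. It satisfies $u'>0>u''$, the range of $u'$ is $(0,\infty)$, and $u(x)\to-\infty$ as $x\downarrow\lw$.
\end{assumption}

\begin{assumption}\label{as:mlr}
$p^1\succ\dots\succ p^n$, \ $q^n(H)\succ\dots\succ q^1(H)$, and $q^i(H)\succ q^i(L)$ for all $i$.
\end{assumption}

Assumption~\ref{as:u} covers CARA utility and CRRA utility with coefficient at least one. Note the labels: principal $1$ is the \emph{most} optimistic principal and agent $1$ is the \emph{least} optimistic agent. We describe a contract by its utilities $v_s=u(w_s)$, and write $w=h(v)$ with $h=u^{-1}$. A contract is incentive compatible for agent $i$ if $(q^i(H)-q^i(L))\cdot v\ge c_i$. It is \emph{first-best} for a pair if it maximizes the agent's utility from $H$ given the principal's expected wage bill, ignoring this constraint.

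\subsection{Stable Outcomes}

Agent $i$ has reservation utility $\bar u_i$. Let $R_j>\lw$ be principal $j$'s expected output less her outside option, that is, the largest expected wage bill she will accept. An \emph{outcome} consists of a matching, possibly partial, and an incentive compatible contract for each pair. Let $U_i$ be agent $i$'s payoff, with $U_i=\bar u_i$ if he is unmatched. Let $B_j$ be principal $j$'s expected wage bill, with $B_j=R_j$ if she is unmatched. Each party computes expectations with his or her own beliefs.

\begin{dfn}
An outcome is \emph{stable} if $U_i\ge\bar u_i$ and $B_j\le R_j$ for all $i$ and $j$, and no principal and agent have an incentive compatible contract that makes both strictly better off.
\end{dfn}

Let $\Phi_{ij}(B)$ be the highest payoff that agent $i$ can obtain from an incentive compatible contract with $p^j\cdot h(v)\le B$. Subtracting a constant from $v$ preserves incentives, so the no-blocking condition is equivalent to
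\begin{equation}\label{eq:stable}
U_i\ge\Phi_{ij}(B_j)\qquad\text{for all }i,j.
\end{equation}
Equality then holds for matched pairs. The Appendix shows that the maximization problems used here and below have unique solutions that vary continuously with their parameters (Observation~\ref{obs:reg}), and that a stable outcome exists (Observation~\ref{obs:exist}).

\subsection{The Power of Incentives}

The next assumption is the spanning condition of \citet{gh1983}, imposed across agents as well as actions, together with the exclusion of ties. It does not restrict the principals' beliefs, and we state whenever it is used.

\begin{assumption}\label{as:span}
There are a full-support distribution $f$ and a vector $\xi$, with $\sum_s\xi_s=0$ and $\xi_s/f_s$ strictly increasing, such that
\[
q^i(a)=q(\theta_i(a))\quad\text{for all }i,a,\qquad\text{where }q(t):=f+t\xi .
\]
The \emph{thresholds} $\kappa_i:=c_i/(\theta_i(H)-\theta_i(L))$ are distinct.
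\end{assumption}

With two states, all beliefs have this form for $\xi=(-1,1)$. In general $q(t)\succ q(t')$ when $t>t'$ and both have full support. Writing $\theta_i=\theta_i(H)$, we therefore have $\theta_1<\dots<\theta_n$ and $\kappa_i>0$.

We call $d=\xi\cdot v$ the \emph{power} of a contract. With two states and $\xi=(-1,1)$ it is the utility spread $v_2-v_1$.\footnote{\citet{dkr2021} use the word for the variance of wages.} Since $d$ is the covariance under $f$ of $\xi_s/f_s$ and $v_s$, it is positive if $v$ is strictly increasing, and it is nonpositive if $v$ is weakly decreasing. Agent $i$'s payoff from high effort is $f\cdot v+\theta_id-c_i$, and his incentive constraint is $d\ge\kappa_i$. What a principal can offer with a wage bill $B$ is thus summarized by her \emph{frontier}
\[
\phi_j(d;B)=\max\{f\cdot v:\ \xi\cdot v=d,\ p^j\cdot h(v)\le B\},\qquad d\in\mathbf R .
\]

\begin{observation}\label{obs:cross}
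Fix any wage bills $B_j$ and write $\phi_j=\phi_j(\cdot\,;B_j)$. Each $\phi_j$ is concave and differentiable. If $j<k$, then $\phi_j-\phi_k$ has a strictly negative derivative at any zero. Hence it has at most one zero, and is positive to the left and negative to the right of that zero.
\end{observation}

\begin{proof}
Concavity follows from the convexity of $h$. Let $v$ attain $\phi_j(d)$ and let $-t$ be a supergradient of $\phi_j$ at $d$. Any affordable contract $\tilde v$, with power $\tilde d$, satisfies
\[
q(t)\cdot\tilde v\le\phi_j(\tilde d)+t\tilde d\le\phi_j(d)+td=q(t)\cdot v .
\]
So $v$ maximizes $q(t)\cdot v$ subject to the budget alone, and for some $\nu\ge0$
\begin{equation}\label{eq:foc}
q_s(t)=\nu\,p^j_s\,h'(v_s)\qquad\text{for all }s .
\end{equation}
Summing over $s$ determines $\nu>0$. Thus $q(t)$ has full support and $t$ is unique, which proves differentiability.

Now let $j<k$ and $\phi_j(d)=\phi_k(d)$. Denote the two maximizers by $v^j,v^k$ and the two slopes by $-t_j,-t_k$. Then $z=v^j-v^k$ satisfies $f\cdot z=\xi\cdot z=0$. Suppose $t_j\le t_k$. By \eqref{eq:foc},
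\[
\frac{h'(v^j_s)}{h'(v^k_s)}=\frac{\nu_k}{\nu_j}\,\frac{q_s(t_j)}{q_s(t_k)}\,\frac{p^k_s}{p^j_s}
\]
is strictly decreasing in $s$. Since $h'$ is strictly increasing, there is a state $r$ with $z_s>0$ for $s<r$ and $z_s<0$ for $s>r$. This gives the contradiction
\[
0=\xi\cdot z-\frac{\xi_r}{f_r}\,f\cdot z=\sum_sf_sz_s\Big(\frac{\xi_s}{f_s}-\frac{\xi_r}{f_r}\Big)<0 .
\]
Hence $t_j>t_k$.
\end{proof}

Pessimistic principals therefore have a comparative advantage in supplying power. Because this holds at all wage bills, we can order equilibrium contracts without solving for equilibrium payoffs. Let $d_j$ be the power of the contract signed by principal $j$.

\begin{proposition}\label{prop:power}
Under Assumption~\ref{as:span}, consider a stable outcome and two matched principals $j<k$.
\begin{itemize}
\item[(i)] $d_j<d_k$.
\item[(ii)] If $j$ employs agent $l$ and $k$ employs agent $i<l$, then $d_j<\kappa_i$.
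\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:stable}, for every agent $i$ and principal $m$,
\begin{equation}\label{eq:hedonic}
U_i+c_i\ge\phi_m(d)+\theta_id\qquad\text{for all }d\ge\kappa_i ,
\end{equation}
with equality when $i$ works for $m$ and $d=d_m$.

(i) Applying \eqref{eq:hedonic} to the two employees gives $\phi_j(d_j)\ge\phi_k(d_j)$ and $\phi_k(d_k)\ge\phi_j(d_k)$. Observation~\ref{obs:cross} yields $d_j\le d_k$. Suppose $d_j=d_k=d$, so that $\phi_j(d)=\phi_k(d)$. If $i$ is either employee, then $d$ maximizes both $\phi_j(x)+\theta_ix$ and $\phi_k(x)+\theta_ix$ over $x\ge\kappa_i$. The two derivatives at $d$ differ, so $d=\kappa_i$. This cannot hold for both employees.

(ii) Suppose $d_j\ge\kappa_i$. Since also $d_k>d_j\ge\kappa_l$, \eqref{eq:hedonic} gives
\begin{align*}
\phi_k(d_k)+\theta_id_k&\ge\phi_j(d_j)+\theta_id_j,\\
\phi_j(d_j)+\theta_ld_j&\ge\phi_k(d_k)+\theta_ld_k .
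\end{align*}
Adding, we get $(\theta_l-\theta_i)(d_j-d_k)\ge0$, which contradicts (i).
\end{proof}

\section{Symmetric Information}

Suppose effort is contractible, so that the incentive constraint is dropped from the definitions of outcomes and of blocking. Spanning is not needed in this case.

\begin{proposition}\label{prop:fb}
With observable effort, in every stable outcome the more optimistic of any two matched agents works for the less optimistic principal.
\end{proposition}

\begin{proof}
Take matched agents $i<l$. They and their employers form a stable outcome of a market with two pairs. Put $f=q^i(H)$ and $\xi=q^l(H)-q^i(H)$, so that $\xi_s/f_s$ is strictly increasing, $\theta_i=0$ and $\theta_l=1$. Beliefs about $L$ are irrelevant, and the proof of Proposition~\ref{prop:power} applies with both thresholds equal to $-\infty$. In part (i), the case $d=\kappa_i$ is now impossible. In part (ii), the conclusion $d_j<\kappa_i$ is impossible, so $l$ cannot have the more optimistic employer.
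\end{proof}

We call this pattern negative sorting, and the opposite pattern positive sorting.

\section{Sorting with Asymmetric Information}

We return to hidden effort. If a pair's incentive constraint is slack in a stable outcome, its contract is first-best, because the pair solves a convex program. In that case $h'(v_s)$ is proportional to $q^i_s(H)/p^j_s$. If $p^j\succsim q^i(H)$ such a contract is weakly decreasing and cannot induce effort. Hence, as for an isolated pair,
\begin{equation}\label{eq:binds}
p^j\succsim q^i(H)\ \Longrightarrow\ \text{the constraint binds when $i$ works for $j$.}
\end{equation}

\subsection{The Set of Possible Matchings}

The \emph{arrival order} $\alpha$ lists the agents by increasing threshold. When everyone is matched, the \emph{hiring order} is $\sigma=(\sigma_1,\dots,\sigma_n)$, where $\sigma_j$ is the agent employed by principal $j$. Negative sorting is $\sigma=(1,\dots,n)$ and positive sorting is $\sigma=(n,\dots,1)$. If some parties are unmatched, we delete them and relabel the others.

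\begin{dfn}
A \emph{run} of a priority queue starts with an empty room and consists of $n$ admissions and $n$ hires. An admission brings in the next agent in $\alpha$. A hire requires a nonempty room and removes the least optimistic agent in it. The pair $(\alpha,\sigma)$ is \emph{allowable} if some run hires the agents in the order $\sigma$.
\end{dfn}

The following description is known; see \citet{aldred2005} and \citet{aa2012}. A short proof is in the Appendix.

\begin{observation}\label{obs:queue}
The following are equivalent.
\begin{itemize}
\item[(a)] $(\alpha,\sigma)$ is allowable.
\item[(b)] Whenever $i<l$ and $l$ is hired before $i$, every agent hired no later than $l$ arrives before $i$.
\item[(c)] Neither of these configurations occurs:

(F1) agents $i<l$ arrive in the order $i,l$ and are hired in the order $l,i$;

(F2) agents $m<i<l$ arrive in the order $l,i,m$ and are hired in the order $m,l,i$.
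\end{itemize}
\end{observation}

The model has no timing. The role of time in the queue is played by power: agent $i$ becomes available at $\kappa_i$, and principal $j$ hires at $d_j$.

\begin{proposition}\label{prop:nec}
Under Assumption~\ref{as:span}, the pair $(\alpha,\sigma)$ is allowable in every stable outcome.
\end{proposition}

\begin{proof}
Let $l=\sigma_j$ be hired before $i<l$, and let $m=\sigma_{j'}$ with $j'\le j$. Incentive compatibility and Proposition~\ref{prop:power} give $\kappa_m\le d_{j'}\le d_j<\kappa_i$. This is condition (b).
\end{proof}

The next result shows that the two orders are subject to no other restriction, whatever the utility function and the number of states.

\begin{proposition}[Every allowable matching arises, with first-best contracts]\label{prop:suf}
Fix $u$, a reservation utility $\bar u<\sup u$ common to all agents, $f$ and $\xi$ as in Assumption~\ref{as:span}, and principals' beliefs with $f\succ p^1\succ\dots\succ p^n$. Let $(\alpha,\sigma)$ be allowable. There are agents' beliefs in the family $q(\cdot)$, a common effort cost, and values $R_1,\dots,R_n$, such that Assumptions~\ref{as:mlr} and~\ref{as:span} hold, the arrival order is $\alpha$, and in every stable outcome
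\begin{itemize}
\item[(i)] everyone is matched and the hiring order is $\sigma$;
\item[(ii)] every incentive constraint is slack.
\end{itemize}
If $\alpha=(n,\dots,1)$, one can take $q^i(L)=f$ for all $i$.
\end{proposition}

\begin{proof}
\emph{Step 1: a benchmark.} Let $\Psi_j(B)=\max_d\phi_j(d;B)$, and let $e_j(B)$ be the maximizer. These are the value and the power of the first-best contract for an agent with belief $f$. By Observation~\ref{obs:reg} both are continuous, and $\Psi_j$ is strictly increasing and tends to $-\infty$ as $B\downarrow\lw$. Since $\Psi_j(B)\ge u(B)$, there is $B^0_j$ with $\Psi_j(B^0_j)=\bar u$. Put $e_j=e_j(B^0_j)$. We claim that
\[
0<e_1<\dots<e_n .
\]
The first inequality holds because $f\succ p^1$ makes the first-best contract strictly increasing. At the bills $B^0$ we have $\phi_j(e_j)=\bar u\ge\phi_k(e_j)$ for all $j,k$, so Observation~\ref{obs:cross} gives $e_j\le e_k$ for $j<k$. Equality would make the two frontiers meet at a point where both have slope zero, which that observation excludes.

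\emph{Step 2: the market.} Take a run that turns $\alpha$ into $\sigma$. Assign increasing positive dates to its $2n$ moves so that the $j$th hire has date $e_j$, and let $\kappa_i$ be the date of agent $i$'s admission. In particular $\kappa_{\sigma_j}<e_j$. Choose $\eta>0$ so small that, for every $j$, the interval $I_j=[B^0_j-\eta,B^0_j+\eta]$ lies above $\lw$ and $e_j(B)$ differs from every $\kappa_i$ on $I_j$. Set $R_j=B^0_j+\eta$. For small $\varepsilon>0$ let
\[
c_i=\varepsilon,\qquad\theta_i(H)=\varepsilon i,\qquad\theta_i(L)=\varepsilon i-\varepsilon/\kappa_i .
\]
If $\alpha=(n,\dots,1)$, use instead $\theta_i(H)=\varepsilon/\kappa_i$ and $\theta_i(L)=0$. In both cases $\theta_i(H)$ increases in $i$ and agent $i$'s threshold is $\kappa_i$. By Observation~\ref{obs:reg}, $\Phi_{ij}(B)$ is jointly continuous in $(\varepsilon,B)$, and its limit at $\varepsilon=0$ is
\[
\Phi^0_{ij}(B)=\max_{d\ge\kappa_i}\phi_j(d;B).
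\]
For $B\in I_j$, this equals $\Psi_j(B)$ if $\kappa_i<e_j$, and it is strictly smaller if $\kappa_i>e_j$.

\emph{Step 3: limits of stable outcomes.} Suppose that along a sequence $\varepsilon\to0$ there are stable outcomes violating (i) or (ii). Since $\Phi^0_{ij}(B^0_j-\eta)<\bar u$, individual rationality implies $B_j\in I_j$ for all $j$ once $\varepsilon$ is small. Pass to a subsequence on which the matching is constant and each $B_j$ converges to some $B^*_j\in I_j$. Each $U_i$ then converges to some $U^*_i$. Applying \eqref{eq:stable} to agent $\sigma_j$ and principal $j$, taking limits and summing, we obtain
\begin{equation}\label{eq:sum}
\sum_iU^*_i\ge\sum_j\Psi_j(B^*_j).
\end{equation}
On the other hand, if $i$ works for $j$ then $U^*_i=\Phi^0_{ij}(B^*_j)\le\Psi_j(B^*_j)$, strictly so if $\kappa_i>e_j$. Unmatched agents and principals are equal in number, and for any two of them $U^*_i=\bar u<\Psi_j(R_j)=\Psi_j(B^*_j)$. So \eqref{eq:sum} requires that everyone be matched and that $\kappa_i<e_j$ in each pair. By continuity of the solutions, $d_j\to e_j(B^*_j)$. For small $\varepsilon$ in the subsequence, $d_j$ therefore lies strictly on the same side of every threshold as $e_j$. In particular (ii) holds.

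\emph{Step 4: the matching.} Suppose principals $1,\dots,j-1$ employ $\sigma_1,\dots,\sigma_{j-1}$, and let $l$ be the employee of $j$. Since $\kappa_l<e_j$, agent $l$ is in the room at the $j$th hire of the run. Any agent $i<l$ in that room would work for a principal $k>j$ and have $\kappa_i<d_j$, contrary to Proposition~\ref{prop:power}(ii). So $l$ is the least optimistic agent in the room, that is, $l=\sigma_j$. By induction (i) holds as well, a contradiction. Hence (i) and (ii) hold in every stable outcome for all small $\varepsilon$.
\end{proof}

\citet{at1993} prove that there are exactly $(n+1)^{n-1}$ allowable pairs. By Propositions~\ref{prop:nec} and~\ref{prop:suf}, this is the number of pairs $(\alpha,\sigma)$, out of $(n!)^2$, that are consistent with the model under Assumption~\ref{as:span}. At one extreme, if more optimistic agents have higher thresholds, the absence of (F1) forces negative sorting.

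\textbf{Remark 1:} Take $\alpha=\sigma=(n,\dots,1)$ in Proposition~\ref{prop:suf}. Every contract is first-best and sorting is positive, yet with observable effort the same market would sort negatively. The incentive constraints that matter belong to pairs that do not form. One therefore cannot infer from efficient contracts that moral hazard has no effect on the allocation.

\textbf{Remark 2:} The construction uses a small effort cost and agents with nearby beliefs. For general $u$ it also keeps the gains from trade small, in order to limit wealth effects. With $u=\log$ the power $e_j(B)$ does not depend on $B$, and the proof works for arbitrary $R_j>B^0_j$ on taking $I_j=[B^0_j-\eta,R_j]$.

\subsection{Agents Who Agree about Low Effort}

We now consider agents who differ only in how productive they believe high effort to be, and possibly in their outside options.

\begin{assumption}\label{as:conf}
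Assumption~\ref{as:span} holds with $c_i=c$ and $q^i(L)=f$ for all $i$.
\end{assumption}

Here $\kappa_i=c/\theta_i$ is decreasing in $i$, so $\alpha=(n,\dots,1)$. The least optimistic agent in the room is always the latest to have arrived, and the queue is a stack.

\begin{proposition}\label{prop:stack}
Consider markets satisfying Assumption~\ref{as:conf}.
\begin{itemize}
\item[(i)] For any given $u$, $f$ and $\xi$, a hiring order $\sigma$ occurs in a stable outcome of some such market if and only if there are no $j<k<m$ with $\sigma_j<\sigma_m<\sigma_k$. There are $\frac1{n+1}\binom{2n}{n}$ such orders.
\item[(ii)] In any stable outcome, if two pairs are negatively sorted, the more optimistic of the two agents has a slack incentive constraint. Hence the pairs whose constraints bind are positively sorted.
\item[(iii)] If $p^n\succsim q^n(H)$, every stable outcome is positively sorted.
\end{itemize}
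\end{proposition}

\begin{proof}
(i) When $\alpha=(n,\dots,1)$, (F1) cannot occur and (F2) is the stated pattern. The equivalence follows from Propositions~\ref{prop:nec} and~\ref{prop:suf}. The number of output orders of a stack with $n$ inputs is the stated Catalan number \citep[Section 2.2.1]{knuth1968}.

(ii) If principal $j$ employs $i$ and principal $k>j$ employs $l>i$, then $d_k>d_j\ge\kappa_i>\kappa_l$.

(iii) By \eqref{eq:binds} all constraints bind, so (ii) applies.
\end{proof}

With three pairs, five of the six matchings are possible. In the excluded one, the most optimistic principal employs the least optimistic agent and the other two pairs are positively sorted.

\subsection{The Same Beliefs on Both Sides}

Suppose now that neither side is more optimistic as a group: the same $n$ beliefs about high effort appear among principals and among agents. The \emph{rank} of a person with belief $q(\theta_i)$ is $i$. We consider outcomes in which everyone is matched. By \eqref{eq:stable}, all stable outcomes are of this kind if $\Phi_{ij}(R_j)>\bar u_i$ for all $i$ and $j$.

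\begin{proposition}[Relative optimism is absent or removes the distortion]\label{prop:same}
Let Assumption~\ref{as:conf} hold and let $p^j=q(\theta_{n+1-j})$ for all $j$. Consider a stable outcome in which everyone is matched.
\begin{itemize}
\item[(i)] A pair's incentive constraint is slack if and only if the agent is more optimistic than the principal.
\item[(ii)] If $m$ constraints are slack, then in each remaining pair the principal's rank minus the agent's rank lies between $0$ and $m$.
\item[(iii)] Fix $u$, $f$, $\xi$, $c$, a number $\theta^*>0$ such that $q(\theta^*)$ has full support, and bounds $\bar u<\sup u$ and $R>\lw$. There is $\delta>0$, independent of $n$, such that every pair has a common belief about high effort whenever $|\theta_i-\theta^*|<\delta$, $\bar u_i\ge\bar u$ and $R_j\le R$ for all $i$ and $j$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) If the agent is not more optimistic, the constraint binds by \eqref{eq:binds}. Suppose agent $l$ works for a principal of rank $r<l$. There are $l-1$ agents of rank below $l$, but only $r-1<l-1$ principals of rank below $r$. So some agent $i<l$ works for a principal of rank above $r$. These two pairs are negatively sorted, and Proposition~\ref{prop:stack}(ii) shows that $l$'s constraint is slack.

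(ii) The difference is nonnegative by (i). The binding pairs are positively sorted, so the $k$th lowest agent among them works for the $k$th lowest principal among them. His rank is at least $k$ and hers is at most $k+m$.

(iii) By (ii) it suffices to show that no constraint is slack. In a first-best contract $u'(w_s)$ is proportional to $p^j_s/q^i_s(H)$. The ratio of the largest to the smallest marginal utility is therefore at most some $\Lambda(\delta)$, with $\Lambda(\delta)\to1$ as $\delta\to0$. Individual rationality implies that some wage is at most $R$ and some wage is at least $h(\bar u)$. Once $\Lambda(\delta)\le2$, all marginal utilities thus lie between $u'(R)/2$ and $2u'(h(\bar u))$. On this compact range, utility is a uniformly continuous function of marginal utility. Hence $\max_sv_s-\min_sv_s\to0$ uniformly as $\delta\to0$, and so does the power $\xi\cdot v$. Since every threshold exceeds $c/(\theta^*+\delta)$, no such contract is incentive compatible when $\delta$ is small.
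\end{proof}

For an isolated pair, the constraint is slack only if the agent is \emph{sufficiently} more optimistic than the principal. Part (i) says that pairs in which he is more optimistic, but not sufficiently so, do not form. Under the conditions of part (iii), no disagreement about high effort survives within pairs, whereas observable effort would pair the two extremes.

Logarithmic utility gives an explicit illustration. In that case $\Phi_{ij}(B)=\log B+M_{ij}$, where $M_{ij}=\Phi_{ij}(1)$. Summing \eqref{eq:stable} along any other matching shows that a stable hiring order with everyone matched solves
\begin{equation}\label{eq:assign}
\max_\sigma\ \sum_jM_{\sigma_jj} .
\end{equation}
First-best wages are $w_s=Bq^i_s(H)/p^j_s$. Let there be two states, with success probability $\pi_0$ under $L$ and beliefs $\pi_1<\dots<\pi_n$ under $H$. An agent of rank $i$ and a principal of rank $r$ have a slack constraint exactly when
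\[
(\pi_i-\pi_0)\,\log\frac{\pi_i(1-\pi_r)}{\pi_r(1-\pi_i)}>c .
\]
For example, if $\pi_0=0.2$ and all beliefs lie in $[0.4,0.6]$, the left side is at most $0.4\log2.25<1/3$. Every pair then agrees whenever $c\ge1/3$. In contrast, fix the beliefs, with $n\ge2$, and let $c\to0$. The limit of $M_{ij}$ is nonnegative because a flat wage is feasible in the limit. It is zero when the two parties agree and positive when the agent is more optimistic. By \eqref{eq:assign}, full agreement is not stable for small $c$, so both cases in part (i) occur.

\subsection{On Going Beyond Spanning}

Spanning makes all agents measure the strength of incentives on one scale. Without it, two agents may regard different outputs as the best evidence of effort. We show that the MLRP ranking alone then places no restriction on the matching. The beliefs below are ranked as in Proposition~\ref{prop:stack}(iii), where spanning forces positive sorting.

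\begin{proposition}\label{prop:any}
Let $S\ge3$ and $u=\log$, and let $f$ have full support. For every permutation $\sigma$ there is a market with a common effort cost, $q^i(L)=f$ for all $i$, and
\[
p^1\succ\dots\succ p^n\succ q^n(H)\succ\dots\succ q^1(H)\succ f,
\]
in which every stable outcome matches everyone with hiring order $\sigma$.
\end{proposition}

\begin{proof}
Write $\langle x,x'\rangle=\sum_sf_sx_sx'_s$. Let $K$ be the cone of strictly increasing vectors orthogonal to $\one$. It is relatively open in a space of dimension $S-1\ge2$. Take a unit vector $z\in K$. Rotating it through different small angles, we obtain unit vectors $g^1,\dots,g^n\in K$ such that $\rho_i=\langle g^i,z\rangle$ satisfies $0<\rho_{\sigma_1}<\dots<\rho_{\sigma_n}$. Choose positive numbers $a_i$, increasing so quickly that $a_{i+1}g^{i+1}-a_ig^i\in K$. With $b_j=n+1-j$, set
\[
p^j_s=f_s(1+\delta b_jz_s),\qquad q^i_s(H)=f_s(1+\varepsilon a_ig^i_s),\qquad c=\varepsilon^2 .
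\]
For small $\delta>0$, and then small $\varepsilon>0$, these beliefs have full support and are ranked as stated. Agent $i$'s incentive constraint is $\langle g^i,v\rangle\ge\varepsilon/a_i$. By Observation~\ref{obs:reg}, as $\varepsilon\to0$,
\[
M_{ij}\to M^0_{ij}:=\max\Big\{f\cdot v:\ \langle g^i,v\rangle\ge0,\ \sum_sp^j_se^{v_s}\le1\Big\}.
\]
We claim that
\begin{equation}\label{eq:expand}
M^0_{ij}=\tfrac12\delta^2b_j^2(1-\rho_i^2)+O(\delta^3).
\end{equation}
Let $\beta=\delta b_j$ and $r=z-\rho_ig^i$. Then $\langle r,\one\rangle=\langle r,g^i\rangle=0$ and $\langle r,r\rangle=\langle r,z\rangle=1-\rho_i^2$. For the lower bound, put
\[
Z=\sum_sp^j_se^{-\beta r_s}=1-\tfrac12\beta^2(1-\rho_i^2)+O(\beta^3).
\]
The contract $v=-\beta r-(\log Z)\one$ is feasible and has value $-\log Z$. For the upper bound, consider the distribution $\tilde q_s=f_s(1+\beta\rho_ig^i_s)$. Every feasible $v$ satisfies
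\[
f\cdot v\le\tilde q\cdot v\le\sum_s\tilde q_s\log\frac{\tilde q_s}{p^j_s}=\tfrac12\beta^2\langle r,r\rangle+O(\beta^3).
\]
The first inequality uses the incentive constraint. The second uses Jensen's inequality and the budget constraint. This proves \eqref{eq:expand}.

Since $b_j$ is strictly decreasing, the rearrangement inequality shows that $\sigma$ uniquely minimizes $\sum_jb_j^2\rho_{\tau_j}^2$ over permutations $\tau$. For small $\delta$, and then small $\varepsilon$, it is therefore the unique solution of \eqref{eq:assign}. Finally, take the $R_j$ so large that $\Phi_{ij}(R_j)>\bar u_i$ for all $i$ and $j$, which ensures that everyone is matched.
\end{proof}

\section{Conclusions}

When parties choose their partners, the disagreement within a contract depends on whether effort is observable. With observable effort and MLRP-ranked beliefs, optimists are paired with pessimists. With hidden effort, spanning and distinct thresholds, the possible matchings are exactly those of a priority queue, and moral hazard can determine the matching without distorting any contract that is signed. If agents also share their effort cost and their belief about low effort, and two fully matched sides hold the same closely spaced beliefs, every pair agrees about high effort.

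Several restrictions remain. Agents share a utility function, contracts are exclusive, beliefs are commonly known, and the action to be implemented is fixed. If pairs could choose the action, Propositions~\ref{prop:power} and~\ref{prop:nec} would still apply to those choosing $H$, since the blocking opportunities used in the proofs would remain available. We do not determine which pairs those are. Nor do we know which of the orders in Proposition~\ref{prop:stack}(i) can occur when the two sides are required to hold the same beliefs.

\appendix

\section{Appendix: Regularity, Existence and Priority Queues}

\begin{observation}\label{obs:reg}
Fix a full-support distribution $p$ and a vector $\zeta\ne0$ with $\sum_s\zeta_s=0$. For a full-support distribution $q$, $\kappa\in\mathbf R$ and $B>\lw$, the problem
\[
\max\{q\cdot v:\ p\cdot h(v)\le B,\ \zeta\cdot v\ge\kappa\}
\]
has a unique solution, which is continuous in $(q,\kappa,B)$. The value is strictly increasing in $B$ and tends to $-\infty$ as $B\downarrow\lw$. The same holds if the last constraint is an equality or is dropped.
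\end{observation}

\begin{proof}
Adding a constant to $v$ does not affect the last constraint. Any vector satisfying that constraint therefore becomes a feasible contract after a large constant is subtracted.

Let $Q$ be a compact set of full-support distributions, and fix numbers $V$ and $\bar B$. We claim that the wage vectors with $p\cdot w\le\bar B$ and $q\cdot u(w)\ge V$ for some $q\in Q$ lie in a compact subset of $(\lw,\infty)^S$. Let $G_s(x)=\max_{q\in Q}\{q_su(x)\}-p_sx$. This is the larger of two concave functions, each of which tends to $-\infty$ at both ends of $(\lw,\infty)$ by Assumption~\ref{as:u}. So each $G_s$ is bounded above. Since $\sum_sG_s(w_s)\ge V-\bar B$, each $G_s(w_s)$ is also bounded below, and the claim follows.

The claim gives existence. It also gives the limit of the value, because $p\cdot w$ stays away from $\lw$ on a compact set. If the budget is slack, adding a small constant to $v$ raises the objective, so the value is strictly increasing in $B$. The average of two distinct solutions would leave the budget slack by strict convexity of $h$, which gives uniqueness.

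Finally, let $(q^k,\kappa^k,B^k)\to(q,\kappa,B)$, with solutions $v^k$ and $v$. Choose $x$ with $\zeta\cdot x=1$. For any $\gamma>0$, the contract $v-\gamma\one+(\kappa^k-\kappa)x$ is feasible in the $k$th problem for large $k$. Hence $\liminf q^k\cdot v^k\ge q\cdot v$, and by the claim the $v^k$ lie in a compact set of contracts. Every limit point is feasible and optimal in the limit problem, so it equals $v$.
\end{proof}

\begin{observation}\label{obs:exist}
A stable outcome exists, whether or not effort is observable.
\end{observation}

\begin{proof}
We use the salary adjustment argument of \citet{ck1981}. Choose $\underline B\in(\lw,\min_jR_j)$ with $\Phi_{ij}(\underline B)<\bar u_i$ for all $i,j$, and restrict wage bills to the grid $\underline B+k/N$, $k=0,1,\dots$. Principal $j$ lists all offers $(i,B)$ with $B\le R_j$ in order of increasing $B$. Whenever no agent holds an offer of hers, she makes the next one on her list, if any remains. Agent $i$ values the offer at $\Phi_{ij}(B)$. He holds the best offer received so far, provided it is worth at least $\bar u_i$, and rejects the others.

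The process ends in an individually rational outcome with $B_j\in(\underline B,R_j]$. Every offer by $j$ with $B<B_j$ has been rejected, so $\Phi_{ij}(B)\le U_i$ for all $i$ and all grid points $B<B_j$. Let $N\to\infty$ along a subsequence with a constant matching and convergent bills. By continuity, the limit is individually rational and satisfies \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:queue}]
(a)$\Rightarrow$(b). When $l$ is hired, $i<l$ has not been hired and cannot be in the room. So $i$ has not yet arrived, whereas everyone hired so far has.

(b)$\Rightarrow$(a). Before the $j$th hire, admit agents only until $\sigma_j$ has arrived. Suppose the earlier hires were $\sigma_1,\dots,\sigma_{j-1}$. The agent $m$ admitted most recently is one of $\sigma_1,\dots,\sigma_j$. An agent $i<\sigma_j$ in the room would come after $\sigma_j$ in $\sigma$ and would have arrived no later than $m$, contrary to (b). So the $j$th hire is $\sigma_j$.

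(b)$\Rightarrow$(c). In (F1) agent $l$ violates the conclusion of (b), and in (F2) agent $m$ does.

(c)$\Rightarrow$(b). Suppose $i<l$, $l$ is hired before $i$, and some $m$ hired no later than $l$ arrives after $i$. Since (F1) is absent, $l$ arrives before $i$, so $m\ne l$. If $m>i$, then $i$ and $m$ form (F1). If $m<i$, then $m$, $i$ and $l$ form (F2).
\end{proof}

\end{document}
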